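# How Many Hermite Terms Do EM-Based Model Selection Criteria Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The missing-data criterion $\mathrm{IC}_{\tilde H(k),Q}$ of Ibrahim, Zhu, and Tang replaces the conditional density of the missing data by a normal density times a squared polynomial of degree $k$. We ask how large $k$ must be for the criterion to select the correct model when the polynomial is fitted exactly. Degree 1 always gives the same criterion as degree 0. Consider regular parametric models in which the square root of the standardized conditional density is analytic in a complex tube of radius $\tau$ and satisfies tail, smoothness, and shape conditions. For these, the BIC version is consistent if $\liminf k/(\log n)^2>1/(16\tau^2)$. A logistic regression with one normal covariate missing at random shows that the constant is sharp. If $k\to\infty$, consistency fails on a dense $G_\delta$ subset of the null parameter values for which $k$ is below the threshold. If $k$ is fixed, no nonnegative penalty gives consistency at all parameter values. In that model, reproducing the numerical value of BIC takes four times the degree needed for selection.

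**Keywords**

EM algorithm; *H*-function; Hermite expansion; Kullback–Leibler divergence; Missing data; Selection consistency

## 1. INTRODUCTION

Comparing models by likelihood is difficult when data are incomplete, because the observed-data likelihood is an integral that the EM algorithm is designed to avoid. Several criteria have therefore been built from EM output (see, e.g., Cavanaugh and Shumway 1998; Claeskens and Consentino 2008). Ibrahim, Zhu, and Tang (2008) write the log-likelihood as the difference of the *Q*-function and the *H*-function. They estimate the latter by fitting a truncated Hermite expansion of order $k$ (Gallant and Nychka 1987; Fenton and Gallant 1996) to each conditional density of the missing data. They report that the resulting criterion, $\mathrm{IC}_{\tilde H(k),Q}$, is insensitive to $k$, and they work with $k=0$ and $1$.

To our knowledge, no result says how $k$ should depend on the sample size. The closest statistical work is that of Ogden (2017), who showed that inference with a smooth approximate likelihood is governed by the gradient of the error rather than by the error itself. Stringer and Bilodeau (2022) studied the number of quadrature points for mixed models with growing clusters. On the analytic side, root-exponential convergence of Hermite projections of analytic functions goes back to Hille (1940) and was sharpened by Wang and Zhang (2023). Westermann and Zech (2023) gave Hellinger rates for squared polynomial approximations on a cube. These results do not settle the present question. The polynomial here minimizes a Kullback–Leibler divergence, which is singular at its zeros, and such problems can have many local optima (Friedman, Sturmfels, and Wiesmann 2025). The minimized error therefore need not be differentiable in the model parameters.

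In this article we find the order that selection requires. Let $\tau$ be the radius of analyticity of the square root of the standardized conditional density. Under the regularity conditions of Section 2, the approximation error and its Lipschitz constant in the parameters are both at most $\exp\{-(2\tau-o(1))\sqrt k\}$. It follows that the BIC version is consistent when $k$ exceeds $(\log n)^2/(16\tau^2)$ by a fixed factor greater than one. We then exhibit a logistic regression in which this constant cannot be lowered and every fixed $k$ fails at some parameter value.

Section 2 defines the error and gives two general theorems. Section 3 treats logistic regression and gives the lower bounds. Section 4 contains a discussion, and the proofs are in the appendixes.

## 2. THE HERMITE APPROXIMATION AND MODEL SELECTION

### 2.1 EM-Based Criteria

Let $(z_{i,obs},z_{i,mis})$, $i=1,\dots,n$, be independent cases, where $z_{i,obs}$ includes the missingness pattern. Let $\ell_n$ be the observed-data log-likelihood and $\hat\theta$ its maximizer in a model of dimension $d$. With penalty $a_nd$, the exact criterion is

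$$\mathrm{IC}_{H,Q}=-2Q(\hat\theta|\hat\theta)+2H(\hat\theta|\hat\theta)+a_nd=-2\ell_n(\hat\theta)+a_nd .$$

This is AIC for $a_n=2$ and BIC for $a_n=\log n$.

Consider an incomplete case with $z_{mis}\in R^m$, where $m$ is bounded over cases. Standardize $z_{mis}$ by its conditional mean and the symmetric square root of its conditional covariance matrix. Let $g_\theta(t)$ be the conditional density of the standardized vector, and put $f_\theta=g_\theta^{1/2}$. With $\varphi$ the standard normal density on $R^m$, define the *gap*

$$\Delta_k(\theta;z_{obs})=\inf_P\int g_\theta\log\frac{g_\theta}{P^2\varphi}\,dt. \tag{1}$$

The infimum is over real polynomials of total degree at most $k$ with $\int P^2\varphi=1$. Complete cases have gap 0.

As in the theory of Ibrahim et al. (2008, sec. 2.3), we take the Monte Carlo sample to be infinite and the minimization in (1) to be exact. Their criterion is then

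$$\mathrm{IC}_{\tilde H(k),Q}=\mathrm{IC}_{H,Q}-2\sum_{i=1}^n\Delta_k(\hat\theta;z_{i,obs}). \tag{2}$$

It thus rewards a model whose conditional densities are hard to approximate.

### 2.2 Size and Stability of the Gap

Let $\mathcal N$ be an open convex set of parameters, and let $\rho>0$. The following conditions are required to hold with the same constants $c,C>0$ for all $\theta\in\mathcal N$ and all incomplete cases:

(C1) $f_\theta$ and $\partial_\theta f_\theta$ extend holomorphically to the tube $\{t\in\mathbb C^m:|\mathrm{Im}\,t|<\rho\}$, where they are bounded in modulus by $C\exp(-c|\mathrm{Re}\,t|^2)$.

(C2) On $R^m$, $\log g_\theta(t)$ is twice continuously differentiable in $\theta$ and once in $t$. It and these derivatives are bounded in modulus by $C(1+|t|^2)$.

(C3) $g_\theta(st)\ge c\,g_\theta(t)$ for $0\le s\le1$ and $t\in R^m$.

Given (C1) and (C2), condition (C3) holds whenever $g_\theta$ is log-concave. Let $\tau(\theta)$ be the supremum of the $\rho$ for which (C1)–(C3) hold on some neighborhood of $\theta$.

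**Theorem 1**

**a.** $\Delta_1=\Delta_0$ for every standardized density with $\Delta_0<\infty$.

**b.** Under (C1)–(C3), there is a constant $C_1\ge1$ with the following property. Put $K_k=C_1(k+1)^{C_1}$ and $L_k=K_ke^{-2\rho\sqrt k}$. For all $k$, all cases, and all $\theta,\theta'\in\mathcal N$,

$$\Delta_k(\theta)\le L_k,\qquad|\Delta_k(\theta')-\Delta_k(\theta)|\le L_k|\theta'-\theta|, \tag{3}$$

and $\Delta_k(\theta)-K_k|\theta|^2/2$ is concave on $\mathcal N$.

**c.** Under (C1)–(C3), if $\Delta_k(\theta)=O(e^{-2\rho'\sqrt k})$ for a given $\theta$ and case, then $f_\theta$ extends holomorphically to the tube of radius $\rho'$.

Theorem 1a shows that agreement between $k=0$ and $k=1$ is no evidence that the expansion has converged. Its proof also applies to a finite Monte Carlo sample standardized by its own moments. The entries for these two orders in table 3 of Ibrahim et al. (2008) differ by more than 2,400, so they cannot both be exact values of the criterion.

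The main point of Theorem 1b is that the Lipschitz constant is as small as the bound on the gap. The other two assertions in that part would yield only a constant of order $(K_kL_k)^{1/2}$. Theorem 1c shows that analyticity is also necessary for this rate of decay.

### 2.3 Consistency of $\mathrm{IC}_{\tilde H(k),Q}$

We compare finitely many submodels of one parametric family, using the same $k=k_n$ in each. A submodel is *correct* if it contains the true value $\theta_*$. We assume the usual behavior of the exact likelihood:

(C4) The cases are identically distributed, and exactly one correct model has the smallest dimension. In each correct model, $\hat\theta-\theta_*=O_p(n^{-1/2})$ and $\ell_n(\hat\theta)-\ell_n(\theta_*)=O_p(1)$. For each incorrect model there are $c>0$ and a compact set on which $\tau>0$ such that, with probability tending to 1, $\hat\theta$ lies in this set and $\ell_n(\hat\theta)\le\ell_n(\theta_*)-cn$.

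A criterion is *consistent at* $\theta_*$ if it selects the smallest correct model with probability tending to 1. Write

$$\kappa=\liminf_{n\to\infty}k_n/(\log n)^2 .$$

We consider penalties satisfying

$$a_n\to\infty,\qquad\log a_n/\log n\to\alpha\in[0,1/2), \tag{4}$$

so that BIC has $\alpha=0$.

**Theorem 2**—Assume (C4), and suppose that $\tau=\tau(\theta_*)>0$.

**a.** If $\kappa>1/(4\tau^2)$, then $\mathrm{IC}_{\tilde H(k),Q}-\mathrm{IC}_{H,Q}=o_p(1)$ for each correct model.

**b.** If (4) holds and $\kappa>(1-2\alpha)^2/(16\tau^2)$, then $\mathrm{IC}_{\tilde H(k),Q}$ is consistent at $\theta_*$.

For BIC the two constants differ by a factor of four. Part a uses $nL_k\to0$. In part b, the estimates from two correct models are $O_p(n^{-1/2})$ apart, so by (3) their total gaps differ by only $O_p(n^{1/2}L_k)$.

## 3. MISSING-AT-RANDOM COVARIATES IN LOGISTIC REGRESSION

### 3.1 The Radius of Analyticity

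Let $y$ follow a logistic regression on an observed covariate $w$ with compact range and a vector $x$ that is missing at random as a block. Suppose that the linear predictor is affine in $x$ and that $x$ given $w$ is nonsingular normal. All coefficients are assumed smooth in $\theta$, with derivatives jointly continuous in $(\theta,w)$. Let $\omega(\theta)$ be the largest conditional standard deviation of the linear predictor, given $(y,w)$, among incomplete cases. Then

$$\tau(\theta)=\pi/\omega(\theta). \tag{5}$$

To see this, note that $g_\theta(t)$ is a Gaussian function of $t$ divided by $1+e^{-b_0-b^Tt}$, where $|b|$ is that conditional standard deviation. The denominator has zeros with $|\mathrm{Im}\,t|=\pi/|b|$. In any smaller tube it stays a positive distance from $(-\infty,0]$, which gives (C1). Condition (C2) is immediate, and $g_\theta$ is log-concave.

The threshold for the BIC version is therefore

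$$k=\left(\frac{\omega\log n}{4\pi}\right)^2. \tag{6}$$

In the logistic simulation of Ibrahim et al. (2008), $\omega\le.8$ and $n\le500$, so (6) is below $.16$. Although (6) is only asymptotic, this agrees with the good performance of $k=0$ there.

### 3.2 Sharpness of the Threshold

Let $w$ equal 0 or 1 with equal probability, let $x\sim\mathrm N(\mu,\sigma^2)$ be independent of $w$, and let

$$\mathrm{logit}\Pr(y=1|x,w)=\beta_0+\beta_1x+\gamma xw. \tag{7}$$

When $w=0$, $x$ is observed. When $w=1$, it is missing with a fixed probability $\varpi\in(0,1)$, independently of $(x,y)$. We compare two models:

- Model $M_1$: $\gamma=0$, with parameter space $\Theta_1$
- Model $M_2$: $\gamma$ unrestricted.

In both models all free components of $\theta=(\beta_0,\beta_1,\gamma,\mu,\sigma)$ are estimated by maximum likelihood. Exact BIC is consistent at every parameter value.

**Theorem 3**—In model (7), fix any $k\ge0$ and use $\mathrm{IC}_{\tilde H(k),Q}$ with $a_n\ge0$.

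**a.** There is a parameter value with $\gamma\neq0$ at which, whatever the penalty, $M_1$ is selected with probability tending to 1.

**b.** There is a parameter value with $\gamma=0$ at which, for $a_n=o(n^{1/2})$, $M_2$ is selected with probability tending to $1/2$.

**Theorem 4**—In model (7), let $k_n\to\infty$ and $\kappa<\infty$.

**a.** Assume (4). The set $U=\{\theta\in\Theta_1:\kappa<(1-2\alpha)^2/(16\tau(\theta)^2)\}$ is open and nonempty. For every $\theta$ in a dense $G_\delta$ subset of $U$,

$$\limsup_{n\to\infty}\mathrm{Pr}_\theta(\mathrm{IC}_{\tilde H(k),Q}\text{ selects }M_2)\ge1/2 .$$

**b.** If $k_n/(\log n)^2\to\kappa$, $\theta\in\Theta_1$, and $\beta_1\ne0$, then for both models

$$\mathrm{IC}_{H,Q}-\mathrm{IC}_{\tilde H(k),Q}=n^{1-2\tau(\theta)\sqrt\kappa+o_p(1)} .$$

Thus neither constant in Theorem 2 can be lowered. Between the two thresholds, the BIC version selects consistently even though its error grows like a power of $n$. Theorems 2b, 3a, and 4a also give a characterization that does not involve $\tau$.

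**Corollary 1**—In model (7) with $a_n=\log n$, $\mathrm{IC}_{\tilde H(k),Q}$ is consistent at every parameter value if and only if $k_n/(\log n)^2\to\infty$.

These results do not conflict with theorem 3 of Ibrahim et al. (2008). That theorem concerns the model favored by the approximate objective. For logarithmic penalties, it assumes that the differences in $Q$ and in $\tilde H$ between nested models are bounded in probability.

## 4. DISCUSSION

We have shown that the order of the Hermite expansion affects the consistency of $\mathrm{IC}_{\tilde H(k),Q}$, and that the relevant scale is $(\log n)^2$. In logistic regression, formula (6) indicates when low orders are at risk: the sample is large, and the linear predictor remains very uncertain given the observed data.

Below the threshold we have proved failure on a dense $G_\delta$ set, not at every parameter value, and we have not treated equality in the threshold. The results assume continuous missing data and a global minimizer in (1). Monte Carlo error and local optima would add errors that are not covered here. Because selection depends on the slope of the error, it would be useful to know whether a cheaper fit can be designed to control that slope directly.

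## APPENDIX A: PROOF OF THEOREM 1

### Proof of Theorem 1a

The densities $g$ and $\varphi$ have the same moments up to order two. Hence an affine $P$ with $\int P^2\varphi=1$ also has $\int P^2g=1$. Jensen's inequality gives $\int g\log P^2\le0$, so $P=1$ is optimal. ∎

### Notation and Lemmas

Assume (C1)–(C3), and put $\varepsilon=e^{-\rho\sqrt k}$. We write $a\lesssim b$ if $a\le C(k+1)^Cb$, with $C$ independent of $k$, $\theta$, and the case. The norm $\|\cdot\|$ is that of $L^2(R^m)$.

Let $h_\nu=\mathrm{He}_\nu\,\varphi^{1/2}/\sqrt{\nu!}$ be the orthonormal Hermite functions. Let $\mathcal P_k$ be the span of those with $|\nu|\le k$, and let $\Pi$ be the projection onto it. We have $|h_\nu|\le1$ (Indritz 1961) and, in one variable, $2h_j'=\sqrt j\,h_{j-1}-\sqrt{j+1}\,h_{j+1}$. Hence

$$\|p\|_\infty+\|\nabla p\|_\infty\lesssim\|p\|,\qquad p\in\mathcal P_k. \tag{A.1}$$

With $\psi(u)=u^2-1-\log u^2\ge(|u|-1)^2$, define

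$$F(p)=\int g\,\psi(p/f)=\|p\|^2-1+\int g\log(g/p^2)\ \ge\ \big\||p|-f\big\|^2. \tag{A.2}$$

By this bound and Fatou's lemma, $F$ attains its minimum on $\mathcal P_k$. Optimizing over scale shows that minimizers have norm 1 and that the minimum is $\Delta_k$.

Choose $R=R_0(k+1)^{1/4}$, with $R_0\ge2$ so large that

$$g(t)(1+|t|^2)^2\le C\varepsilon^4e^{-|t|^2/R^2}\quad\text{for }|t|>R. \tag{A.3}$$

The first lemma is a multivariate version of Hille's estimate, proved with the transform of Bargmann (1961).

**Lemma A.1**—If a real function $\phi$ satisfies the bound in (C1), then $\|\phi-\Pi\phi\|+\|\phi-\Pi\phi\|_\infty\lesssim\varepsilon$.

*Proof.* Let $c_\nu=\int\phi h_\nu$. The Hermite generating function gives

$$B(\zeta)=\sum_\nu\frac{c_\nu\zeta^\nu}{\sqrt{\nu!}}=(2\pi)^{-m/4}\int\phi(t)\exp\{-(t-2\zeta)^T(t-2\zeta)/4+\zeta^T\zeta/2\}\,dt .$$

Shift $t$ to $t+iv$, with $|v|<\rho$. The exponential then has modulus

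$$\exp\{-|t-2\,\mathrm{Re}\,\zeta|^2/4+|v|^2/4-v^T\mathrm{Im}\,\zeta+|\zeta|^2/2\}.$$

Take $v$ in the direction of $\mathrm{Im}\,\zeta$ and let $|v|\uparrow\rho$. Integration in $t$ yields a factor $e^{-c'|\mathrm{Re}\,\zeta|^2}$, so $|B(\zeta)|\le Ce^{|\zeta|^2/2-\rho|\zeta|}$.

By Cauchy's estimate at radius $\sqrt j$, the homogeneous part $B_j$ of degree $j\ge1$ satisfies $|B_j|^2\le C(e/j)^je^{-2\rho\sqrt j}$ on the unit sphere. Therefore

$$\sum_{|\nu|=j}c_\nu^2=\pi^{-m}\int_{\mathbb C^m}|B_j|^2e^{-|\zeta|^2}\le C(j+m-1)!\,(e/j)^je^{-2\rho\sqrt j}\le Cj^me^{-2\rho\sqrt j}.$$

Summing over $j>k$ and using $|h_\nu|\le1$ gives both bounds. ∎

**Lemma A.2**—If $p\in\mathcal P_k$ and $1/2\le\|p\|\le1$, then $\int e^{-|t|^2/R^2}|\log p^2|\lesssim1$. If also $E\subset\{f\le\varepsilon'\}\cup\{|t|>R\}$ with $\varepsilon'\lesssim\varepsilon$, then

$$\int_Eg\,(1+|t|^2)(1+|\log g|+|\log p^2|)\lesssim\varepsilon^2. \tag{A.4}$$

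*Proof.* The case $k=0$ is clear. Write $p=P\varphi^{1/2}$, and let $\mu_R$ be the normal law with density proportional to $e^{-|t|^2/R^2}$. Then $M^2=\int P^2d\mu_R\ge cR^{-m}$.

For any log-concave probability measure and any polynomial of degree at most $k$ with $L^2$ norm $M$, the set $\{|P|\le xM\}$ has measure at most $Ckx^{1/k}$ (Carbery and Wright 2001, thm. 8). Hence $\int\log_+(M/|P|)\,d\mu_R\le Ck^2$. This controls the negative part of $\log p^2$, and (A.1) controls the positive part.

Finally, $g(1+|t|^2)^2\lesssim\varepsilon^2e^{-|t|^2/R^2}$ on $E$, which with (C2) gives (A.4). ∎

In the remaining lemmas $k$ is large, and $p$ is a minimizer of $F$ with $p(0)\ge0$.

**Lemma A.3**—$\Delta_k\lesssim\varepsilon^2$ and $\|p-f\|+\|p-f\|_\infty\lesssim\varepsilon$.

*Proof.* Put $r=\Pi f-f$. Where $|\Pi f|\ge f/2$, we have $g\psi(\Pi f/f)\le Cr^2$. Elsewhere $f\le2\|r\|_\infty$ and $\psi(\Pi f/f)\le|\log g|+|\log(\Pi f)^2|$. Lemma A.1 and (A.4) give $\Delta_k\le F(\Pi f)\lesssim\varepsilon^2$.

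Let $M$ be the supremum of $f$ on $\{|t|\le R,\ p<0\}$, or 0 if this set is empty. Since $|p-f|\le\big||p|-f\big|+2f1_{\{p<0\}}$, we have $\|p-f\|\lesssim\varepsilon+M$. By (A.1), applied to $p-\Pi f=\Pi(p-f)$, it suffices to prove that $M\lesssim\varepsilon$.

Suppose that $M>0$. Choose a point of that set at which $f\ge M/2$. The segment from 0 to this point contains a zero $t_0$ of $p$, and (C3) gives $f(t_0)\ge c'M$. We are done unless $f(t_0)\ge\varepsilon+16\|r\|_\infty$. In that case $\|\nabla(p-\Pi f)\|_\infty\lesssim f(t_0)$.

By this and (C2), there is a ball about $t_0$ of radius $\delta$, with $1/\delta\lesssim1$, on which each of $f$, $r$, and $p-\Pi f$ differs from its value at $t_0$ by at most $f(t_0)/8$. Their sum is $p$, so $|p|\le3f(t_0)/8$ and $f-|p|\ge f(t_0)/2$ on this ball. By (A.2), $\delta^mM^2\le C\Delta_k\lesssim\varepsilon^2$. ∎

The next lemma is the key step. It shows that global optimality prevents $p$ from being small too often. Polarization inequalities (Galicer, Ortega-Moreno, and Pinasco 2026) are related in spirit, but we need a bound that holds at the minimizer and shrinks with $\Delta_k$.

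**Lemma A.4**—For $q\in\mathcal P_k$ and $0<\delta\le1$, with an absolute constant $C$,

$$\int g\log(1+\delta^2q^2/p^2)\le C\delta(\|q\|^2+\Delta_k). \tag{A.5}$$

Consequently,

$$\int g\,1\{|t|\le R,\ |p|\le\delta\varepsilon\}\lesssim\delta\varepsilon^2. \tag{A.6}$$

*Proof.* Put $X=q/p$. Adding the two inequalities $F(p\pm\lambda q)\ge F(p)$ gives $\int g\log|1-\lambda^2X^2|\le\lambda^2\|q\|^2$. Thus the function

$$\chi(x)=\int_0^1\log|1-\lambda^2x^2|\,\frac{\delta\,d\lambda}{\lambda^2+\delta^2}$$

satisfies $\int g\chi(X)\le\delta\|q\|^2$. We claim that

$$(\pi/2)\log(1+\delta^2x^2)\le\chi(x)+C\delta\log(1+x^2). \tag{A.7}$$

By the Poisson formula for the half-plane, the left side is the integral defining $\chi$ extended to $(0,\infty)$. The part over $(1,\infty)$ is at most $\delta\{\log(1+x^2)+2\}$, which proves (A.7) for $|x|\ge1/2$. For $|x|<1/2$, use $\chi(x)\ge-2\delta x^2$ and $\log(1+\delta^2x^2)\le\delta x^2$.

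Next, $1+X^2\le(1+4q^2/g)\max\{1,g/(4p^2)\}$ and $\log_+\{1/(4u^2)\}\le\psi(u)$. Hence $\int g\log(1+X^2)\le4\|q\|^2+\Delta_k$, and integrating (A.7) proves (A.5).

Finally, let $q_0(t)=e^{-|t|^2/4}\sum_{j\le k/2}(|t|^2/4)^j/j!$. Then $q_0\in\mathcal P_k$ and $\|q_0\|^2\le\int q_0\lesssim1$. Markov's inequality for the Poisson distribution gives $q_0\ge1/2$ when $|t|^2\le k$, and hence when $|t|\le R$. Taking $q=2\varepsilon q_0$ in (A.5) gives (A.6). ∎

### Proof of Theorem 1b

For fixed $p\in\mathcal P_k$ of norm 1, the map $\theta\mapsto\int g_\theta\log(g_\theta/p^2)$ has first and second derivatives $\lesssim1$ on $\mathcal N$, by (C1), (C2), and Lemma A.2. Since $\Delta_k$ is the infimum of these maps, the concavity assertion follows, as does (3) for bounded $k$. For large $k$, the first part of (3) is in Lemma A.3.

Now let $p$ be a minimizer at $\theta$, and put $u=p/f$. Let $s$ be the derivative of $\log g_\theta$ in a unit direction. Since $\int gs=0$, the derivative of the map in that direction is $-\int gs\log u^2$. It suffices to prove that

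$$\Big|\int gs\log u^2\Big|\lesssim\varepsilon^2. \tag{A.8}$$

Indeed, (A.8) gives $\Delta_k(\theta')\le\Delta_k(\theta)+L_k|\theta'-\theta|+K_k|\theta'-\theta|^2$ for all pairs. Summing over increasingly fine partitions of a segment removes the quadratic term.

Put $q=\Pi(fs)$ and $X=q/p$. Since $fs$ is twice a directional derivative of $f_\theta$, Lemma A.1 gives $\|q-fs\|+\|q-fs\|_\infty\lesssim\varepsilon$. With $\varepsilon'=\max(\varepsilon,2\|p-f\|_\infty)$, let

$$E_1=\{|t|\le R,\ f\ge\varepsilon'\},\quad E_2=\{|t|\le R,\ f<\varepsilon'\},\quad E_3=\{|t|>R\}.$$

On $E_1$ we have $|u-1|\le1/2$ and $|X|\lesssim1$. On $E_2$ we have $|q|\lesssim\varepsilon$. Optimality gives

$$0\le2\lambda\int pq+\lambda^2\|q\|^2-2\int g\log|1+\lambda X| .$$

Average this inequality over $\lambda\in[0,\varepsilon^2]$, and separately over $\lambda\in[-\varepsilon^2,0]$. On $E_1$, use $-\log|1+\lambda X|\le-\lambda X+\lambda^2X^2$. Elsewhere, either average of $-\log|1+\lambda X|$ is at most $C\min(\varepsilon^2|X|,1)$, because the logarithm is locally integrable. We obtain

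$$\varepsilon^2\Big|\int pq-\int_{E_1}gX\Big|\lesssim\varepsilon^4+\int_{E_2\cup E_3}g\min(\varepsilon^2|X|,1).$$

The integral over $E_3$ is $\lesssim\varepsilon^4$ by (A.3). By (A.4) and (A.6), the $g$-measure of $E_2\cap\{\varepsilon^2|X|>x\}$ is $\lesssim\varepsilon^2\min(\varepsilon^2/x,1)$. Integrating over $0<x<1$ bounds the integral over $E_2$ by $\varepsilon^4(1+2\rho\sqrt k)$, up to a polynomial factor in $k$. Thus $|\int pq-\int_{E_1}gX|\lesssim\varepsilon^2$.

Both $p$ and $q$ have $L^2$ norm $\lesssim\varepsilon$ on $E_2\cup E_3$, so

$$\Big|\int_{E_1}qf\,(u-1/u)\Big|\lesssim\varepsilon^2 .$$

Replacing $q$ by $fs$ changes this integral by at most $C\|q-fs\|\,\|p-f\|\lesssim\varepsilon^2$. Replacing $u-1/u$ by $\log u^2$ then changes it by at most $C\sup_{E_1}|s|\,\|p-f\|^2\lesssim\varepsilon^2$. This proves the bound in (A.8) for the integral over $E_1$. The rest is covered by (A.4). ∎

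### Proof of Theorem 1c

We first prove a lower bound on the gap.

**Lemma A.5**—For any $\delta,N>0$ there are $D,C>0$ such that, for large $k$ and $|\xi|\ge(1+\delta)\sqrt k$,

$$\Big|\int f(t)e^{-D|t|^2+i\xi^Tt}dt\Big|\le C\Delta_k^{1/2}+Ce^{-N\sqrt k}. \tag{A.9}$$

*Proof.* By Lemma A.3 and the lower bound on $g$ in (C2), $p>0$ on a ball $|t|^2\le c_1\sqrt k$. By (A.2), replacing $f$ by $p$ in (A.9) therefore changes the integral by at most $C\Delta_k^{1/2}+Ce^{-Dc_1\sqrt k/2}$. Take $D=2N/c_1$.

For complex $t$ and $0<r<1$, Mehler's formula gives

$$\sum_\nu r^{|\nu|}|h_\nu(t)|^2\le(1-r^2)^{-m/2}\exp\{|\mathrm{Im}\,t|^2/(1-r)\}.$$

Fix $Y>N/\delta$ and take $r=1-Y/\sqrt k$. The Cauchy–Schwarz inequality gives $|p(t)|\lesssim e^{Y\sqrt k}$ for $|\mathrm{Im}\,t|\le Y$. Shifting the contour by $iY\xi/|\xi|$ shows that the integral with $p$ in place of $f$ is $\lesssim e^{Y(\sqrt k-|\xi|)}\le e^{-\delta Y\sqrt k}$. ∎

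To prove Theorem 1c, take $N=\rho'$ and $k=\lfloor|\xi|^2/(1+\delta)^2\rfloor$. The Fourier transform of $fe^{-D|t|^2}$ is then $O(e^{-\rho'|\xi|/(1+\delta)})$. By Fourier inversion, $f$ extends to the tube of radius $\rho'/(1+\delta)$. Let $\delta\downarrow0$. ∎

## APPENDIX B: PROOFS OF THEOREMS 2, 3, AND 4

### Proof of Theorem 2

By Theorem 1b, for every $\rho<\tau$, the gap and its Lipschitz constant are at most $Ce^{-2\rho\sqrt k}$ near $\theta_*$. In a correct model, the sum in (2) is therefore $O_p(ne^{-2\rho\sqrt k})$. Taking $\rho$ with $2\rho\sqrt\kappa>1$ proves part a.

For part b, take $\rho$ with $2\rho\sqrt\kappa>1/2-\alpha$. The sums for two correct models differ by $O_p(n^{1/2}e^{-2\rho\sqrt k})=o_p(a_n)$. Their log-likelihoods differ by $O_p(1)$, so the penalty decides between them.

For an incorrect model, cover the compact set in (C4) by finitely many neighborhoods on which (C1)–(C3) hold. Since $k_n\to\infty$, its sum in (2) is $o_p(n)$. This cannot offset a log-likelihood deficit of $cn$, and neither can the penalty. ∎

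### Preliminaries for Model (7)

The complete cases identify $\theta$. Their log-likelihood is a logistic part plus a normal part, and the incomplete cases add nonpositive terms. Hence both estimators stay in a compact set with probability tending to 1. The information matrix $I(\theta)$ is smooth and positive definite, and third derivatives of the log-likelihood are locally dominated by polynomials in $x$. Thus (C4) holds, and the standard likelihood expansions are uniform over compact sets of true values.

The gap of an incomplete case with response $y$ depends on $\theta$ only through

$$\eta=(\eta_1,\eta_2)=\big(\beta_0+(\beta_1+\gamma)\mu,\ (\beta_1+\gamma)\sigma\big).$$

Call it $G_y(\eta)$, suppressing $k$. Let $\varpi_y(\eta)$ be the probability that a case is incomplete and has response $y$; it is smooth and positive. Let $\omega_y(\eta)$ be the conditional standard deviation of the linear predictor for such a case. Put $\tau_y=\pi/\omega_y$, so that $\tau=\min_y\tau_y$.

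**Lemma B.1**—If $\eta_2=0$, then $G_y=0$. Otherwise $G_y>0$ for every $k$, and $G_y=\exp\{-(2\tau_y+o(1))\sqrt k\}$ as $k\to\infty$.

*Proof.* If $\eta_2=0$, the conditional density is normal. Otherwise it has poles, so it cannot equal $P^2\varphi$. Since the minimum in (1) is attained, $G_y>0$. Theorem 1b gives the upper bound.

For the lower bound, $f(t)e^{-Dt^2}$ is a Gaussian function times $(1+e^{-b_0-bt})^{-1/2}$, with $|b|=\omega_y$. In the strip $0\le\mathrm{Im}\,t\le2\tau_y$ it has one singularity $t_0$, with $\mathrm{Im}\,t_0=\tau_y$. Near $t_0$ it is $(t-t_0)^{-1/2}$ times a nonvanishing holomorphic function.

Move the contour in (A.9) to $\mathrm{Im}\,t=2\tau_y$, passing around a vertical cut upward from $t_0$. The horizontal part contributes $O(e^{-2\tau_y\xi})$. By Watson's lemma, the cut contributes a term whose modulus is asymptotic to $c\,\xi^{-1/2}e^{-\tau_y\xi}$ with $c>0$. Apply Lemma A.5 with $\xi=(1+\delta)\sqrt k$ and $N>(1+\delta)\tau_y$, and let $\delta\downarrow0$. ∎

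For $\theta\in\Theta_1$, let $e_\gamma$ be the coordinate vector of $\gamma$, and put

$$v=\frac{I^{-1}e_\gamma}{e_\gamma^TI^{-1}e_\gamma},\qquad V=\frac{\partial\eta}{\partial\theta}\,v .$$

The score of $M_2$ vanishes at its estimator $\hat\theta_{(2)}$ and is a multiple of $e_\gamma$ at the estimator $\hat\theta_{(1)}$ of $M_1$. When $M_1$ is true, Taylor expansion therefore gives

$$\hat\eta_{(2)}-\hat\eta_{(1)}=\hat\gamma V+O_p(n^{-1}), \tag{B.1}$$

and $n^{1/2}\hat\gamma$ is asymptotically centered normal with positive variance. For fixed $(\mu,\sigma)$, $\eta$ is a coordinate on $\Theta_1$ and $V$ is a smooth vector field on the plane. We need two facts about it.

First, $V_2>0$ at $\theta^\circ=(0,0,0,0,1)$. There the information matrix in the coordinates $(\beta_0,\beta_1,\beta_1+\gamma,\mu,\sigma)$ is diagonal. Its entry for $\beta_1+\gamma$ is $1-\varpi$ times its entry for $\beta_1$, so $V_2=1/(2-\varpi)$.

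Second, both $V^T\nabla\tau_0$ and $V^T\nabla\tau_1$ are nonzero on a dense subset of $\Theta_1\cap\{\beta_1\ne0\}$. To see this, take the linear predictor as the variable of integration. This shows that $I$ and $\omega_y$ are real analytic on each of the connected sets $\beta_1>0$ and $\beta_1<0$. Also $\omega_y/|\eta_2|$ is smooth and positive across $\eta_2=0$. Hence $V^T\nabla\log\omega_y=V_2/\eta_2+O(1)$ near $\theta^\circ$, so neither analytic function vanishes identically on either set.

Now let $\eta(s)$, $0\le s\le S$, be an integral curve of $V$ inside an open ball $\mathcal N$ on which (C1)–(C3) hold with radius $\rho$. We also allow curves of $-V$, in which case $v$, $V$, and $\hat\gamma$ are replaced by their negatives below. Write $K=K_k$, $L=L_k$, and

$$\bar\Gamma(s)=\sum_y\varpi_y(\eta(s))\,G_y(\eta(s)).$$

**Lemma B.2**—There are $C_0\ge1$ and $c_0>0$, independent of $k$, with the following property. Suppose that $A=\bar\Gamma(S)/(4C_0)$ is positive and $\bar\Gamma(0)\le A$. Then there are a point $\eta_*$ on the curve and a number $h\in[c_0A/(2K),c_0A/K]$ such that $\Gamma=\sum_y\varpi_y(\eta_*)G_y$ satisfies

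$$\frac{\Gamma(\eta'+sV(\eta_*))-\Gamma(\eta')}{s}\ge\frac A2\quad\text{for }0<|s|\le h,\ \ |\eta'-\eta_*|\le\frac{Ah}{8L}. \tag{B.2}$$

*Proof.* We have $A\le L\le K$. For small $c_0$, all points used below lie in $\mathcal N$, we can choose $h$ with $S/h$ an integer, and $Lh\le A$.

Suppose that at every point $\eta_*$ of the curve, the corresponding $\Gamma$ had $\Gamma(\eta_*+hV)-\Gamma(\eta_*)<Ah$. By (3) and the smoothness of $V$ and $\log\varpi_y$,

$$\bar\Gamma(s+h)\le e^{Ch}\{\bar\Gamma(s)+Ah+CLh^2\}.$$

Iteration gives $\bar\Gamma(S)\le C_0\{\bar\Gamma(0)+A+Lh\}$, which defines $C_0$. The right side is at most $3\bar\Gamma(S)/4$, a contradiction.

So the increment is at least $Ah$ at some $\eta_*$. By (3), it remains at least $3Ah/4$ when the base point is moved to $\eta'$. The function $s\mapsto\Gamma(\eta'+sV)-K|V|^2s^2/2$ is concave, so its difference quotients at 0 are nonincreasing in $s$. The quotient in (B.2) is therefore at least $3A/4-K|V|^2h$, which is at least $A/2$ for small $c_0$. ∎

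**Lemma B.3**—Let the true value be the point of $\Theta_1$ given by Lemma B.2, which may vary with $n$. If

$$LK/(n^{1/2}A^2)\to0\quad\text{and}\quad n^{1/2}A/(1+a_n)\to\infty, \tag{B.3}$$

then $M_2$ is selected with probability tending to $1/2$.

*Proof.* The number of incomplete cases with response $y$ is $n\varpi_y(\eta_*)+O_p(n^{1/2})$. The likelihood ratio statistic is $O_p(1)$, and $L_k$ is bounded in $k$. By (2), (3), and (B.1), the criterion for $M_2$ minus that for $M_1$ equals

$$a_n-2n\{\Gamma(\hat\eta_{(1)}+\hat\gamma V(\eta_*))-\Gamma(\hat\eta_{(1)})\}+O_p(1).$$

By the first condition in (B.3), we can apply (B.2) with $\eta'=\hat\eta_{(1)}$ and $s=\hat\gamma$, with probability tending to 1. The term in braces then has the sign of $\hat\gamma$ and modulus at least $A|\hat\gamma|/2$. By the second condition, it dominates the other terms. Finally, $\Pr(\hat\gamma>0)\to1/2$. ∎

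### Proof of Theorem 3

Take a short integral curve starting at $\theta^\circ$. Since $V_2>0$ there, Lemma B.1 gives $\bar\Gamma(0)=0<\bar\Gamma(S)$. Lemma B.2 supplies a point $\theta_*\in\Theta_1$ and constants $A,h>0$ that do not depend on $n$. Lemma B.3 then proves part b.

For part a, let the true value be $\theta_\zeta=\theta_*-\zeta v$, with $\zeta>0$ small. It has $\gamma\neq0$. The estimator under $M_1$ converges to the maximizer $\theta^0_\zeta$ of the expected log-likelihood over $\Theta_1$, which is unique for small $\zeta$. Since $Iv$ is a multiple of $e_\gamma$, the implicit function theorem gives $\theta_\zeta^0=\theta_*+O(\zeta^2)$.

The Kullback–Leibler divergence of $\theta^0_\zeta$ from $\theta_\zeta$ is $O(\zeta^2)$, and the probabilities $\varpi_y$ differ from their values at $\eta_*$ by $O(\zeta)$. As $a_n\ge0$, the criterion for $M_1$ minus that for $M_2$, divided by $n$, is at most

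$$-2\{\Gamma(\eta_*)-\Gamma(\eta_*-\zeta V)\}+O(\zeta^2)+o_p(1)\le-A\zeta+O(\zeta^2)+o_p(1),$$

by (B.2). Fix $\zeta$ small enough that the nonrandom part is negative. ∎

### Proof of Theorem 4

The set $U$ is open because $\omega$ is continuous. It is nonempty because, with $\eta_1=0$ and $|\eta_2|\to\infty$, the ratio $\omega_y/|\eta_2|$ tends to the standard deviation of the half-normal distribution, so that $\tau\to0$.

Pass to a subsequence along which $k_n/(\log n)^2\to\kappa$. Let $O$ be any nonempty open subset of $U$. Choose a point of $O$ at which both $V^T\nabla\tau_y$ are nonzero, and let $\bar\tau$ be the value of $\tau$ there. Since $2\bar\tau\sqrt\kappa<1/2-\alpha$, we can choose $\rho<\bar\tau$ with $(4\bar\tau-2\rho)\sqrt\kappa<1/2$. Take a ball $\mathcal N$ about this point on which (C1)–(C3) hold with radius $\rho$.

Follow $V$ or $-V$ for a short time, staying in $O$ and $\mathcal N$, in the direction that decreases a smallest $\tau_y$. At the end of the curve, $\tau<\bar\tau$. By Lemma B.1, $\bar\Gamma(0)/\bar\Gamma(S)\to0$, and $A\ge e^{-2\bar\tau\sqrt k}$ for large $k$. Hence Lemma B.2 applies, and

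$$\frac{LK}{n^{1/2}A^2}\le n^{-1/2+(4\bar\tau-2\rho)\sqrt\kappa+o(1)}\to0,\qquad\frac{n^{1/2}A}{1+a_n}\ge n^{1/2-\alpha-2\bar\tau\sqrt\kappa+o(1)}\to\infty .$$

Let $r_n(\theta)$ be the probability of selecting $M_2$. Lemma B.3 gives points $\theta_n\in O$ with $r_n(\theta_n)\to1/2$ along the subsequence.

Each $r_n$ is continuous, because the law of the sample is continuous in total variation. So for each $j$, the set $\bigcup_{n\ge j}\{\theta\in U:r_n(\theta)>1/2-1/j\}$ is open and dense in $U$. By Baire's theorem, the intersection of these sets is a dense $G_\delta$ subset of $U$. On it, $\limsup r_n\ge1/2$. This proves part a.

For part b, Lemma B.1 gives $\sum_y\varpi_yG_y=n^{-2\tau\sqrt\kappa+o(1)}$ at the true value. By (3), evaluating $G_y$ at $\hat\eta$ instead changes it by $O_p(n^{-1/2}L_k)$. This is of smaller order when $\rho$ is close to $\tau$. The result follows from (2). ∎

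### Proof of Corollary 1

If $k_n/(\log n)^2\to\infty$, Theorem 2b applies at every parameter value, by (5). Otherwise $\kappa<\infty$. If $k_n\to\infty$, Theorem 4a gives a parameter value at which consistency fails. If not, $k_n$ is constant along a subsequence, and Theorem 3a gives one. ∎
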